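# Computing Trigger Graphs Whenever They Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

*Trigger graphs* (TGs) are acyclic plans that materialize a knowledge base without running the chase to a fixpoint. A program of existential rules has a finite TG valid for all databases exactly when it is *bounded*: a fixed number of chase rounds always suffices, up to homomorphic equivalence. The known construction of such TGs covers linear programs. We give an algorithm that takes any program of constant-free existential rules and finds a bound whenever one exists. For programs in the rule format of TGs, it therefore finds a TG whenever one exists. If $k$ rounds suffice, the bound found is at most $k(aw^k+1)$, where $a$ is the maximal arity and $w$ the maximal frontier size. It follows that boundedness of existential rules is recursively enumerable, as it is for Datalog. The proof shows that the global homomorphisms witnessing boundedness can be replaced by local ones at the price of extra rounds. The algorithm diverges on unbounded programs, and we give no bound on its running time.

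## 1. Introduction

**Motivation.** Materializing a knowledge base means deriving the facts that follow from a database $B$ and a program $P$. The usual tool, the chase, applies all rules in rounds and repeats much of its work. Tsamoura, Carral, Malizia and Urbani [15] replace it with a TG, an acyclic graph whose nodes are rules and whose edges say which facts each rule reads.

An *instance-independent* TG is computed once from $P$ and serves every $B$. It is shown in [15] that a finite one exists exactly when $P$ is bounded, and one is constructed for linear programs with finite universal models. For other programs, the TG is built anew for each database.

**Problem.** Can a finite instance-independent TG be computed for *every* program that has one?

For Datalog this is easy: for $k=1,2,\dots$, use query containment to test whether round $k+1$ can add anything. With existential rules, every round may add facts, and the question is whether they fold back homomorphically into earlier rounds. The fold can depend on the entire database. Delivorias et al. [5] left open whether its existence on all databases is decidable. The definition of boundedness thus places it only in $\Sigma^0_2$, and it was unclear whether a bounded program has any finite evidence of being bounded.

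**Our approach.** We do not decide that test. Instead we introduce *local folds*, which send each null to a term built from its own constants and a limited supply of placeholders. Whether all databases have a local fold with given parameters is decidable. Our main technical result is that every bounded program has local folds, although possibly at a later round.

**Contributions.** We obtain an algorithm that halts precisely on the bounded programs and returns a valid bound (Theorem 3). Rules must be constant-free, but no linearity, guardedness or acyclicity is required, and the Skolem chase need not terminate. Any set of predicates may be allowed in the data, so uniform boundedness is covered too.

**Summary.**

- (*New idea*) Local folds are a checkable certificate of boundedness.
- (*New theoretical contribution*) Every bounded program has such a certificate. Hence boundedness is $\Sigma^0_1$-complete.
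- (*New algorithm*) A finite instance-independent TG can be computed for every constant-free program that has one, with an explicit guarantee on its depth.

All proofs are in the appendix.

## 2. Motivating Example

The following program shows that a fold may be inherently global.

**Example 1.** Consider the rules

$$
\begin{aligned}
u(X)\wedge v(Y)&\to\exists Z.\,W(X,Y,Z)\\
W(X,Y,Z)\wedge v(Y')&\to W(X,Y',Z)\\
W(X,Y,Z)\wedge W(X',Y',Z')\wedge e(X,X')\wedge d(Y,Y')&\to E(Z,Z').
\end{aligned}
$$

Let the database consist of two graphs $(u,e)$ and $(v,d)$, the second having an edge.

Round 1 creates a null $z_{x,y}$ for each pair of vertices. Round 2 makes all nulls with the same $x$ satisfy the same $W$-facts. It also derives $E(z_{x,y},z_{x',y'})$ when $e(x,x')$ and $d(y,y')$ hold. Round 3 derives this fact whenever $e(x,x')$ holds.

A homomorphism from the result of round 3 to that of round 2 must keep $x$, and must choose second indices that respect $d$. So two rounds suffice exactly when the first graph maps homomorphically to the second. This condition is NP-complete.

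The minimal result in this example has one null for each $x$. That null is determined by $x$, although every term denoting it mentions an irrelevant constant $y$. After two rounds, the irrelevant constants must be coordinated across the whole database. After three rounds, any choice works.

Here the chase visibly stops after round 3, but the chase of a bounded program can also run forever. We show that even then, finitely many extra rounds remove the need for global coordination.

## 3. Preliminaries

A *rule* has the form $\mathit{body}(\bar X,\bar Y)\to\exists\bar Z.\,\mathit{head}(\bar Y,\bar Z)$, where body and head are nonempty conjunctions of constant-free relational atoms. The shared variables $\bar Y$ form its *frontier*. A *program* $P$ is a finite set of rules, with some of its predicates declared *extensional*. We write $a,w,b\ge1$ for upper bounds on its arities, frontier sizes and body sizes.

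A *base instance* $A$ is a finite set $\mathrm{dom}(A)$ of constants with a set of extensional facts over them. A *morphism* of base instances is a map of constants that preserves facts. A *homomorphism* also preserves facts, but fixes all constants and may move nulls.

We use the Skolem chase. Put $C^0(A)=A$. To obtain $C^{i+1}(A)$, take every match of a rule $r$ in $C^i(A)$, with frontier image $\bar t$, and add the head with each $Z$ replaced by the null $f_{r,Z}(\bar t)$. Put $C(A)=\bigcup_iC^i(A)$. We write $\mathrm{cst}(t)$ for the set of constants inside a term $t$. A term of $C^i(A)$ has nesting depth at most $i$ and at most $w^i$ constants.

For $k\ge1$, the instance $A$ is *$k$-bounded* if there is a homomorphism $C^{k+1}(A)\to C^k(A)$. Equivalently, there is one from $C(A)$ to $C^k(A)$, because an idempotent power of the former has a model as its image. The program is *$k$-bounded* if all base instances are, and *bounded* if this holds for some $k$.

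TGs are defined in [15] for programs with single intensional head atoms whose bodies are entirely extensional or entirely intensional. We call such programs *normal*. A TG for $P$ is an acyclic graph of rule applications whose output, on every base instance $B$, satisfies exactly the Boolean conjunctive queries entailed by $(P,B)$. Its depth is the number of nodes on a longest path. We need only the following fact.

**Proposition [15].** *If a normal program has a finite TG of depth $k$, then it is $k$-bounded. If it is $k$-bounded, then its level-$k$ full execution graph, which is computable and has depth at most $k$, is a TG for it.*

## 4. Local Folds

We now define the certificates. Fix $K\ge1$ and $N\ge b^{K+1}$, and put $m=aw^{K+1}$. Every fact of $C^{K+1}(B)$ contains at most $m$ constants.

**Definition 1.** Let $S\subseteq\mathrm{dom}(B)$ with $|S|\le m$. A *piece* over $S$ is a set $\Theta$ of at most $N$ facts over $S\cup\{z_1,\dots,z_{aN}\}$ that some assignment of the $z_i$ sends into $B$.

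The instance $B^N_S$ consists of the constants $S$ and all pieces $\Theta$ over all $S'\subseteq S$, with $z_i$ renamed to the placeholder $(S',\Theta,i)$.

**Definition 2.** An *$N$-local $K$-fold* of $B$ is a map $e$ on the terms of $C^{K+1}(B)$ that fixes constants and has the following property. For each $S$ with $|S|\le m$, it sends every fact of $C^{K+1}(B)$ with constants in $S$ into $C^K(B^N_S)$.

The size of $B^N_S$ has a bound independent of $B$. Each null therefore has only a fixed number of possible images, unlike the two-round folds of Example 1.

**Theorem 1.** *If $B$ has an $N$-local $K$-fold, then $B$ is $K$-bounded. Given $P$, $K$ and $N$, it is decidable whether every base instance has an $N$-local $K$-fold.*

The converse is our central result. Put
$$\kappa(k)=k\,(aw^k+1).$$

**Theorem 2.** *If $P$ is $k$-bounded, then for some $N$ every base instance has an $N$-local $\kappa(k)$-fold.*

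## 5. Computing TGs for Bounded Programs

For each $k$, the algorithm looks both for a certificate at round $\kappa(k)$ and for a counterexample at round $k$.

**Algorithm 1.**

1. Set $k:=1$.
2. For $N=b^{\kappa(k)+1},\ b^{\kappa(k)+1}+1,\dots$:
   - if every base instance has an $N$-local $\kappa(k)$-fold, return $\kappa(k)$;
   - if some base instance with at most $N$ facts is not $k$-bounded, increase $k$ by one and restart step 2.

**Theorem 3.** *Algorithm 1 halts exactly on the bounded programs. If it returns $K$, then $P$ is $K$-bounded. If $P$ is $k$-bounded, it returns some $K\le\kappa(k)$.*

*In particular, from any normal program that has a finite TG of depth $k$, one can compute a TG of depth at most $\kappa(k)$ without knowing $k$.*

Divergence on some inputs cannot be avoided, since boundedness is undecidable for Datalog [9].

**Corollary 4.** *The set of bounded programs and the set of normal programs with a finite TG are $\Sigma^0_1$-complete.*

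The result can also be read as a local-to-global principle.

**Corollary 5.** *There is a computable function $\nu$ with the following property. If all base instances with at most $\nu(P,k)$ facts are $k$-bounded, then $P$ is $\kappa(k)$-bounded.*

## 6. Local Folds for Bounded Programs

This section gives the steps towards Theorem 2. Throughout it, $P$ is $k$-bounded, $c=w^k$ and $n=ac$. A quantity is *small* if it has an upper bound depending only on $P$ and $k$.

A *core of $A$* is a retract $M\subseteq C^k(A)$ of $C(A)$ all of whose endomorphisms are automorphisms. One exists by $k$-boundedness [6, 8].

### 6.1 Hulls

We first isolate the part of a core that a given set of constants determines.

An *extension* of $A$ is a base instance $A'\supseteq A$ with a morphism to $A$ that fixes $\mathrm{dom}(A)$. A *copy of $A$ over $R$* is obtained by renaming the constants outside $R$ to fresh ones. For tuples of terms of $C(A)$, write $\bar t\le\bar s$ if an endomorphism of $C(A)$ sends $\bar t$ to $\bar s$. Write $\bar t\equiv\bar s$ if this holds in both directions.

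**Definition 3.** A tuple $\bar t$ of $C(A)$ is *stable* if, in every extension of $A$, $\bar t\le\bar s$ implies $\bar s\le\bar t$.

It is *supported by* $R\subseteq\mathrm{dom}(A)$ if $\bar t\le\bar t'$ in the union of $A$ with a copy over $R$, where $\bar t'$ is the copy of $\bar t$.

The *hull* $H_M(R)$ is the set of terms of a core $M$ that are stable and supported by $R$. We also regard it as a tuple.

In Example 1, the null of the core that belongs to $x$ lies in the hull of $\{x\}$. Hulls grow with $R$, contain $R$, and are invariant under automorphisms of $M$.

**Lemma 6.**

1. *As a tuple, $H_M(R)$ is stable and supported by $R$.*
2. *Its size has a bound depending only on $P$, $k$ and $|R|$.*
3. *If $M'$ is a core of an extension, then $H_M(R)\equiv H_{M'}(R)$ for suitable enumerations.*

**Lemma 7.** *For every tuple $\bar t$ of $C(A)$ there are an extension $A'$ and a stable tuple $\bar s$ of $C^k(A')$ with $\bar t\le\bar s$.*

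### 6.2 Frames

Terms that denote hull elements may mention further constants. Frames record where these come from. Let $\mathcal S$ be a family of small subsets of $\mathrm{dom}(B)$, closed under subsets.

**Definition 4.** A *frame* over $(B,\mathcal S)$ is an extension $U$ of $B$ with sets $R_S\subseteq\mathrm{dom}(U)$ for $S\in\mathcal S$. It is obtained from $U=B$, $R_S=S$ by finitely many *steps*.

A step chooses, for each $S$, an instance $D_S$ over $R_S$ and fresh constants that has a morphism to $U$ fixing $R_S$. It also *marks* a set $F_S$ of fresh constants occurring in facts of $D_S$. The result is
$$U'=U\cup\bigcup_SD_S,\qquad R'_S=R_S\cup\bigcup_{S'\subseteq S}F_{S'}.$$
The frame is *small* if the number of steps and all $|F_S|$ are small.

The *grade* of a constant $x$ of $B$ is $\{x\}$, and that of a constant in $F_S$ is $S$. The grade of a term with constants in some $R_S$ is the union of their grades. It is the least such $S$.

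The next lemma evaluates chase terms inside hulls without increasing grades.

**Lemma 8 (evaluation).** *Let $d$ be small. Every small frame $(U,R)$ can be continued to a small frame $(U',R')$ with the following property. For every extension $V$ of $U'$ and every core $M$ of $V$, there is a homomorphism $\mathrm{ev}:C(V)\to M$ such that each term $t$ of depth at most $d$ with constants in $R_S$ satisfies*
$$\mathrm{ev}(t)\in H_M(E)\quad\text{for some }E\subseteq R'_S\text{ with }|E|\le c.$$

### 6.3 Separating and gluing hulls

Conversely, we must denote hull elements by terms without increasing grades. We apply boundedness to many copies of $U$ glued along a hypergraph, and select a copy that is well separated from the constants used by its hulls.

In a hypergraph, a *face* is a subset of a hyperedge. Consecutive vertices of a *walk* lie in a common hyperedge.

**Lemma 9.** *For all $j,L,h\ge1$ there is a finite nonempty $j$-partite $j$-uniform hypergraph with the following property. Assign to each face $f$ a set $V(f)$ of at most $h$ vertices. Then there is a hyperedge $\iota$ such that, for each $f\subsetneq\iota$, no walk of length at most $L$ that avoids $f$ joins $V(f)$ to $\iota\setminus f$.*

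**Lemma 10 (separation).** *Every small frame $(U,R)$ can be continued to a small frame $(U',R')$ with tuples $Y_S$ of $C^k(U')$, for $S\in\mathcal S$, such that:*

1. *$Y_S$ is equivalent to the hull of $R_S$;*
2. *every fact of $C(U')$ on the entries of $Y_S$ is in $C^k(U')$;*
3. *for $S'\subseteq S$, every entry of $Y_S$ supported by $R_{S'}$ has its constants in $R'_{S'}$.*

The tuples $Y_S$ for different sets $S$ need not agree. We make them agree by induction on $|S|$, spending $k$ rounds on each size. This accounts for the value $\kappa(k)=(n+1)k$.

**Lemma 11 (gluing).** *Suppose all sets in $\mathcal S$ have size at most $n$. There are a small frame $(U,R)$, a core $M$ of $U$, and maps $\mu_S$ on $H_M(S)$ such that:*

1. *$\mu_S$ fixes constants and sends the facts of $M$ on $H_M(S)$ into $C^{\kappa(k)}(U)$;*
2. *$\mu_S$ extends $\mu_{S'}$ whenever $S'\subseteq S$;*
3. *the values of $\mu_S$ have their constants in $R_S$.*

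Finally, the instances $D_S$, which may be large, can be replaced by pieces.

**Lemma 12 (compression).** *Let $(U,R)$ be a small frame over all subsets of $\mathrm{dom}(B)$ of size at most $m$, and let $m,s$ be small. There are a small $N$ and a map $\theta$ on $\bigcup_S R_S$ that fixes $\mathrm{dom}(B)$ and has the following property. For every $S$ and every $\Delta\subseteq U$ with at most $s$ facts, some morphism $\Delta\to B^N_S$ agrees with $\theta$ on $R_S$.*

The local fold of Theorem 2 is the composite of $\mathrm{ev}$, $\mu$ and $\theta$.

## 7. Related Work

Boundedness of Datalog programs is $\Sigma^0_1$-complete [9]. Leclère, Mugnier and Ulliana [11] studied the notion for existential rules. Delivorias et al. [5] decide $k$-boundedness for the oblivious, Skolem and restricted chase, and leave the core and equivalent chase open. The latter two give the notion that corresponds to TGs.

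Bourhis et al. [4] characterize oblivious and Skolem boundedness by termination and first-order rewritability. These notions are more restrictive than ours. For instance, the rules $E(X,Y)\to\exists Z.E(Y,Z)$ and $E(X,Y)\wedge E(Y,Z)\to E(Y,Y)$ from [12] are bounded, although their Skolem chase is infinite. Ostropolski-Nalewaja et al. [12] prove that core termination implies boundedness for what they call local theories. None of these results gives a procedure that recognizes every bounded program.

We use two substantial results as black boxes: Otto's finite hypergraph covers [13], and the decidability of containment for guarded monotone SNP, due to Barsukov, Pinsker and Rydval [1]. Several ideas are also borrowed. Extending a map from the ancestors of a null to the whole chase underlies the core algorithm of Gottlob and Nash [10]. Attaching free copies over small sets follows Rossman [14]. Our supports adapt those of Blass, Gurevich and Shelah [3].

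## 8. Conclusion

Every bounded program of constant-free existential rules has a finite, checkable certificate of boundedness. An instance-independent TG can therefore be computed whenever one exists.

We do not claim that $\kappa(k)$ is optimal, and Algorithm 1 is not intended as a practical procedure. Reducing the loss in depth and finding local folds efficiently on real programs are natural next steps.

# Appendix

## A. Additional Definitions

A *firing* is a pair $(r,\bar t)$, where $r$ has existential variables and $\bar t$ is the frontier image of a match of $r$ in $C(A)$. Its facts are those of the instantiated head, and its grade is that of its nulls. A set of firings is *closed* if it creates every null in its frontier tuples. Let $\mathrm{anc}(\bar t)$ be the least closed set creating the nulls of $\bar t$, and let $\beta(\bar t)$ be its set of facts.

We use the following elementary observations.

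**(A1) Derivations.** Each fact of $C^i(A)$ lies in $C^i(\Delta)$ for some $\Delta\subseteq A$ with at most $b^i$ facts. A morphism $A\to A'$ acts on terms through their constants and sends $C^i(A)$ into $C^i(A')$.

**(A2) Replay.** Let $W$ be a closed set of firings. Suppose $g$ fixes constants and maps the facts of $W$ into $C^j(A)$. Extend it to the other nulls by $g(f(\bar t))=f(g(\bar t))$. Then $g$ is an endomorphism of $C(A)$ sending $C^i(A)$ into $C^{i+j}(A)$.

This follows by induction on $i$: a new fact either belongs to $W$, or its image is produced by the image of its match. In particular, $\bar t\le\bar s$ iff some homomorphism $\beta(\bar t)\to C(A)$ sends $\bar t$ to $\bar s$.

**(A3) Transport.** If $\bar t\le\bar s$ in $A$ and a morphism $\pi:A\to A'$ is injective on $\mathrm{cst}(\bar t)$, then $\pi\bar t\le\pi\bar s$ in $A'$. Indeed, $\pi$ maps $\beta(\bar t)$ isomorphically onto $\beta(\pi\bar t)$, and (A2) applies. Thus $\le$ on tuples of $C(A)$ is unchanged in an extension.

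**(A4) Cores.** Let $\rho:C(A)\to M$ be a retraction onto a core, and let $\bar x$ be a tuple of $M$. For each endomorphism $g$, the map $\rho g$ restricts to an automorphism of $M$. Hence $\bar x\le\bar s$ implies $\bar s\le\bar x$. If $\bar s$ also lies in $M$, an automorphism sends $\bar x$ to $\bar s$.

If $\bar t\le\bar x$ with $\bar t$ in $C^k(A)$, then $\beta(\bar t)$ maps into $M\subseteq C^k(A)$ with $\bar t\mapsto\bar x$. So $\bar t\le\bar x$ already holds in some $\Delta\subseteq A$, with both tuples in $C^k(\Delta)$, where $|\Delta|$ is bounded in terms of $P$, $k$ and $|\bar t|$.

**(A5) Stability and support.** Both properties are invariant under $\equiv$. They pass to subtuples, by applying the relevant endomorphism to the whole tuple. They are also unchanged between $A$ and an extension $A'$. For stability, amalgamate two extensions over $A$. For support, two copies of $A'$ over $R$ extend two copies of $A$ over $R$.

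A tuple is supported by its own constants and, by (A3), by every superset of a support. Equivalent tuples satisfy the same equalities and the same facts of the chase.

**(A6) Moving.** If $\bar t$ is supported by $R$ in $A\subseteq V$, and a morphism $\varphi:A\to V$ fixes $R$, then $\bar t\le\varphi\bar t$ in $V$. Apply (A3) to the identity on $A$ together with $\varphi$ on its copy.

**(A7) Sunflowers.** Tuples of a given length in $C^k$ have finitely many shapes. By [7], sufficiently many distinct tuples include any desired number of the form $\tau(\bar e,\bar p_i)$. Here $\tau$ and $\bar e$ are common, and the $\bar p_i$ are repetition-free lists of constants, disjoint from each other and from $\bar e$. Infinitely many tuples include an infinite family of this form.

## B. Proofs for Results in Sections 4 and 5

A *GMSNP sentence* [2] existentially quantifies some relations and then asserts finitely many universally quantified clauses
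$$\alpha_1\wedge\dots\wedge\alpha_p\to\gamma_1\vee\dots\vee\gamma_q\qquad(q\ge0).$$
The $\alpha_i$ are relational atoms. Each $\gamma_j$ is an atom of a quantified relation whose variables occur together in some $\alpha_i$.

**Theorem [1].** *It is decidable whether every finite model of one GMSNP sentence satisfies another.*

**Proof of Theorem 1.** The union of the instances $B^N_S$ has a morphism to $B$ fixing $\mathrm{dom}(B)$. Composing a local fold with it gives a homomorphism $C^{K+1}(B)\to C^K(B)$.

For decidability, define the *type* of an $m$-tuple of distinct constants to be the set of pieces over it, written using positions in place of its entries. There are finitely many candidate types $p$. The type determines $B^N_S$ for each set $S$ of entries. Since $N\ge b^{K+1}$, it also determines the facts of $C^{K+1}(B)$ with constants in $S$.

Introduce an $m$-ary predicate $T_p$ for each candidate. A finite structure $\mathfrak A$ over these predicates defines a base instance $B(\mathfrak A)$: keep its domain and, for each atom $T_p(\bar x)$, add fresh copies over $\bar x$ of the pieces in $p$. Call $\mathfrak A$ *consistent* if, for each atom $T_p(\bar x)$, the entries of $\bar x$ are distinct and their type in $B(\mathfrak A)$ is $p$.

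Inconsistency means that an entry is repeated or that a piece outside $p$ is realized. It is witnessed by at most $N+1$ atoms and is preserved by maps that preserve atoms. So we can compute a GMSNP sentence $\Phi_1$ expressing consistency.

A *colour* for $p$ is a map on the terms over a tuple of type $p$ that satisfies Definition 2 for all sets $S$ of its entries. The colours form a computable finite set. Every null $t$ occurs in a fact whose constants are exactly $\mathrm{cst}(t)$. Its image is therefore a term over $B^N_{\mathrm{cst}(t)}$, and colours of overlapping tuples can be compared on terms over their shared entries.

Let $\Phi_2$ say that each atom $T_p(\bar x)$ has a colour, and that any two coloured atoms agree on the terms over their shared entries. It has one quantified relation per colour and one clause per disagreeing overlap pattern, including the empty overlap. This is a GMSNP sentence.

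If all base instances have local folds, restricting a fold of $B(\mathfrak A)$ colours any consistent $\mathfrak A$. So $\Phi_1$ implies $\Phi_2$.

Conversely, assume this implication and take any $B$. Add isolated constants until there are at least $m$; this does not affect the existence of a local fold. Let $\mathfrak A$ record the types of all $m$-tuples of distinct constants. It is consistent because $B(\mathfrak A)$ maps to $B$ fixing $\mathrm{dom}(B)$. The union of its colours is a local fold of $B$.

The theorem of [1] now decides the question. ∎

Theorem 2 is proved at the end of Appendix C.

**Proof of Theorem 3.** Both tests in step 2 are decidable, and any returned value is valid by Theorem 1. If $P$ is not $k$-bounded, the loop for $k$ either returns or finds a counterexample. If $P$ is $k$-bounded, that loop finds no counterexample and returns by Theorem 2. The function $\kappa$ is increasing. The statement on TGs follows from the proposition in Section 3. ∎

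**Proof of Corollaries 4 and 5.** Membership in $\Sigma^0_1$ is Theorem 3. Hardness holds for Datalog [9], and Datalog programs can be made normal by adding copy rules.

For Corollary 5, run step 2 with the given $k$, and let $\nu(P,k)$ be the first $N$ at which either test succeeds. If the first test succeeds, the conclusion holds. If the second does, the hypothesis fails. ∎

## C. Proofs for Results in Section 6

### Proof of Lemma 6

Let $X=H_M(R)$, where $M$ is a core of $A$. Let $A_q$ be the union of $q>c|X|+1$ copies of $A$ over $R$, the first being $A$ itself. Let $\rho_q$ retract $C(A_q)$ onto a core $M_q$.

*Claim.* Some endomorphism $g$ of $C(A_q)$ has its image in $C^k(A_q)$ and sends $X$ to terms with no constant in $\mathrm{dom}(A)\setminus R$.

Choose a permutation $\sigma$ of the copies and an automorphism $\alpha$ of $M_q$, uniformly and independently. Put $g=\sigma^{-1}\alpha\rho_q\sigma$. This map fixes constants and has its image in $C^k(A_q)$.

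For $x\in X$, (A6) and stability give $\rho_q\sigma x\equiv x\equiv\rho_qx$. So, whatever $\sigma$ is, $\alpha\rho_q\sigma x$ is uniform on the orbit of $\rho_qx$. It is therefore independent of $\sigma$. It has at most $c$ constants, so the probability that one of them lies in copy $\sigma(1)$ outside $R$ is at most $c/q$. A union bound over $X$ proves the claim.

*(1), support.* Fold all copies onto $A$, and let $X'$ be the image of $gX$. Then $X\le X'$ by (A3), so $X'\le X$ by (A4). Now fold only copies $2,\dots,q$ onto copy 2. By the claim, this gives $X\le X'_2$, where the subscript denotes the second copy. Since $X'_2\le X_2$, the tuple $X$ is supported by $R$.

*(1), stability.* Suppose $X\le\bar s$ in an extension $A'$ with retraction $\pi:A'\to A$. Let $\bar s'$ be the image of $\bar s$ in a core $M'$ of $A'$. Each entry of $\bar s'$ is equivalent to the corresponding entry of $X$, so it lies in $H_{M'}(R)$. By the preceding paragraph applied to $A'$, the tuple $\bar s'$ is supported by $R$. Thus
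$$X\le\bar s\le\bar s'\le\pi\bar s'.$$
The last tuple lies in $C(A)$, so $\pi\bar s'\le X$ by (A4).

*(3).* By (1), $X$ is equivalent to its image in $M'$, which is a repetition-free tuple in $H_{M'}(R)$. By (1) and (A6), $H_{M'}(R)$ is equivalent to its image under $\pi$ followed by retraction onto $M$. That image is a repetition-free tuple in $X$. The two hulls therefore have equal size and are equivalent.

*(2).* Suppose $X$ is very large. By (A7), it contains many nulls $x_i=\tau(\bar e,\bar p_i)$. Any two of the sets $\mathrm{anc}(x_i)$ intersect in the same set $W$, consisting of their firings with constants in $\bar e$.

Let $F$ consist of $R$, $\bar e$, and the constants of $g(u)$ for the nulls $u$ of $W$. Its size is bounded in terms of $P$, $k$ and $|R|$. Discard those $i$ for which $\bar p_i$ meets $F$.

By (A1), choose a small $\Delta_i\subseteq A_q$ with $g(\beta(x_i))\subseteq C^k(\Delta_i)$. Let $\Delta_i^1$ consist of its facts that mention $\mathrm{dom}(A)\setminus R$. By the pigeonhole principle, there are $i\ne j$ and an isomorphism $\Delta_i^1\to\Delta_j^1$ that fixes $F$ and sends $\bar p_i$ to $\bar p_j$. Extend it by the identity to a morphism $\varphi:\Delta_i\to A_q$. It fixes $g(u)$ for the nulls $u$ of $W$. By the claim, it also fixes $g(x_i)$.

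On $\beta(x_j)$, first rename $\bar p_j$ to $\bar p_i$, then apply $g$, then apply $\varphi$. The composite fixes constants, agrees with $g$ on $W$, and sends $x_j$ to $g(x_i)$. Together with $g$ on $\beta(x_i)$, it shows that
$$(x_i,x_j)\le(gx_i,gx_i).$$
This contradicts the stability of $X$. All thresholds used depend only on $P$, $k$ and $|R|$. ∎

### Proof of Lemma 7

Suppose the lemma fails. Then there are successive extensions $A=A_0\subseteq A_1\subseteq\cdots$ and tuples $\bar t_i$ in a core of $A_i$ with
$$\bar t\le\bar t_0\le\bar t_1\le\cdots,\qquad \bar t_{i+1}\not\le\bar t_i.$$
By (A7), pass to a subsequence with $\bar t_i=\tau(\bar e,\bar p_i)$.

For $i<j$, (A4) witnesses $\bar t_i\le\bar t_j$ in a subinstance of $A_j$ of uniformly bounded size. By Ramsey's theorem, we may assume that all these witnesses are copies of one instance $\Psi(\bar e,\bar z,\bar z')$, with $\bar z\mapsto\bar p_i$ and $\bar z'\mapsto\bar p_j$.

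Form the chain
$$\Psi_L=\Psi(\bar e,\bar z_0,\bar z_1)\cup\dots\cup\Psi(\bar e,\bar z_{L-1},\bar z_L),$$
using fresh remaining constants in each link. Let $\bar x$ be the image of $\tau(\bar e,\bar z_L)$ in a core of $\Psi_L$. For each $i$ we have $\tau(\bar e,\bar z_i)\le\bar x$. By (A4), this holds in some $\Delta_i\subseteq\Psi_L$ whose size is bounded independently of $L$.

Each constant outside $\bar e$ belongs to at most two consecutive links, and $\bar x$ has at most $c|\bar t|$ constants. So for large $L$ there is an $i$ such that no path in $\Delta_i$ avoiding $\bar e$ joins $\bar z_i$ to $\mathrm{cst}(\bar x)$.

There are morphisms $\pi_0:\Psi_L\to A_L$ and $\pi_1:\Psi_L\to A_{2L+1}$ that fix $\bar e$, with $\pi_0\bar z_j=\bar p_j$ and $\pi_1\bar z_j=\bar p_{j+L+1}$. On $\Delta_i$, use $\pi_1$ for the constants connected to $\bar z_i$ outside $\bar e$, and $\pi_0$ for the rest. By (A3),
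$$\bar t_{i+L+1}\le\pi_0\bar x.$$
Also $\bar t_L\le\pi_0\bar x$ in $A_L$, so $\pi_0\bar x\le\bar t_L$ by (A4). Hence $\bar t_{L+1}\le\bar t_L$, a contradiction. ∎

### Proof of Lemma 8

We use induction on $d$. For $d=0$, take a retraction onto $M$. Suppose $(U',R')$ works for $d$. We add one step, with result $(U'',R'')$.

For each $S$, let $X_S$ be the hull of $R'_S$ in a core of $U'$. By Lemma 6, the number of firings $(r,\bar x)$ with $\bar x$ in $X_S$ is small. Take one, with nulls $\bar z$. Lemma 7 gives an extension $A$ of $U'$ and a stable tuple of $C^k(A)$ above $(\bar x,\bar z)$. Put a copy of $A$ over $R'_S$ into $D_S$. Let $(\bar x',\bar z')$ be the copy of that tuple, and mark the fresh constants of $\bar z'$. Do this for all such firings.

Every extension $V$ of $U''$ is also an extension of this copy: retract onto $U''$, fold the other added copies into $U'$, and send $U'\subseteq A$ to its copy. So $(\bar x',\bar z')$ is stable in $V$. It satisfies the head of $r$. Moreover, $\bar x\le\bar x'$ by Lemma 6 and (A6), so $\bar x\equiv\bar x'$.

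Now fix $V$ and $M$, and take $\mathrm{ev}$ for depth $d$. Consider a firing $(r,\bar t)$ whose nulls have depth $d+1$ and grade $S$ in the frame $(U,R)$. The tuple $\mathrm{ev}(\bar t)$ lies in $H_M(R'_S)$. By Lemma 6(3), it is equivalent to some $\bar x$ in $X_S$. Homomorphisms and morphisms preserve matches, so $(r,\bar x)$ is one of the firings treated above.

Hence some homomorphism $C(V)\to M$ sends $\bar x'$ to $\mathrm{ev}(\bar t)$. Use its values on $\bar z'$ as the new values of the nulls of $(r,\bar t)$. Each value is equivalent to a stable entry $z'$ of $\bar z'$. It therefore lies in $H_M(\mathrm{cst}(z'))$, where $\mathrm{cst}(z')\subseteq R''_S$ has size at most $c$.

Keep $\mathrm{ev}$ on terms of depth at most $d$. Extend the resulting map by (A2), and retract onto $M$. ∎

### Proof of Lemma 9

**Theorem [13].** *For every finite hypergraph and every $\ell$, there is a finite hypergraph $\mathcal H$ with a projection $p$ onto it such that:*

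- *$p$ maps each hyperedge bijectively onto a hyperedge, and every hyperedge is such an image;*
- *if $p(\iota)=s$ and $s'$ is a hyperedge, then some hyperedge $\iota'$ has $p(\iota')=s'$ and $p(\iota\cap\iota')=s\cap s'$;*
- *every cycle of length between $4$ and $\ell$ in the Gaifman graph of $\mathcal H$ has a chord.*

Apply this with $\ell=2L+2$ to the complete $j$-partite $j$-uniform hypergraph with parts of size $q>j2^jh$. Then $\mathcal H$ is $j$-partite and $j$-uniform. Call a face of size $j-1$ a *panel*. Each panel lies in at least $q$ hyperedges. If $\mathcal H$ has $E$ hyperedges, it therefore has at most $jE/q$ panels.

*Claim.* If $\tau$ is a panel and $\tau\cup\{u\}$, $\tau\cup\{u'\}$ are distinct hyperedges, then no walk of length at most $2L$ avoiding $\tau$ joins $u$ to $u'$.

Otherwise take a shortest one, $u=v_0,v_1,\dots,u'$. It is an induced path. Its length is at least 2, because $u$ and $u'$ lie in the same part. Suppose some $x\in\tau$ is not adjacent to $v_1$, and let $i\ge2$ be least with $x$ adjacent to $v_i$. Then $x,v_0,\dots,v_i$ is a chordless cycle of forbidden length. So $v_1$ is adjacent to every vertex of $\tau\cup\{u\}$. This is impossible, since it shares a part with one of them.

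Suppose a hyperedge $\iota$ violates the lemma, through a face $f$ and a walk from $v\in V(f)$. Cut the walk at its first vertex $u$ in $\iota$. It then avoids the panel $\tau=\iota\setminus\{u\}\supseteq f$. By the claim, the triple $(\tau,f,v)$ determines $\iota$. There are at most $(jE/q)2^jh<E$ such triples, so some hyperedge is not a violator. ∎

### Proof of Lemma 10

Fix $S$. For this proof, give the constants of $U$ outside $R_S$ the grade $S$. Write $\mathrm{gr}$ for grade.

*The auxiliary instance.* Let $\mathcal H$ be a hypergraph from Lemma 9 with parts indexed by $S$; its parameters are fixed below. For $S=\emptyset$, take one empty hyperedge. Write $\iota|S'$ for the face of $\iota$ in the parts $S'$.

For each hyperedge $\iota$, form a copy $U_\iota$ of $U$ by renaming each constant $x$ to $(x,\iota|\mathrm{gr}(x))$. Call the second component the *home* of that constant. Let $U^\circ$ be the union of these copies, and let $M^\circ$ be a core of it. Projection to the first component shows that $U^\circ$ extends every $U_\iota$.

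The copy of $R_{S'}$ in $U_\iota$ depends only on the face $f=\iota|S'$. Denote it by $R_f$. Let $V(f)$ be the union of the homes of all constants inside terms of $H_{M^\circ}(R_f)$. By Lemma 6, $|V(f)|$ has a small bound $h$ independent of $\mathcal H$.

Identify a copy $U_\iota$ with $U$. Let $X$ be the hull of $R_S$ in a core of $U$, and enumerate $Y=H_{M^\circ}(R_\iota)$ so that $X\equiv Y$. By (A1) and (A4), some $\Delta\subseteq U^\circ$ witnesses $X\le Y$ and derives, within $k$ rounds, the terms $Y$ and all facts of $M^\circ$ on them. Its size has a small bound $L$ independent of $\mathcal H$ and $\iota$.

Choose $\mathcal H$ for these $h$ and $L$, and let $\iota$ be the hyperedge supplied by Lemma 9.

*Locating the constants.* Group the facts of $\Delta$ that mention constants outside $U_\iota$ into components, connected through such constants. The remaining facts belong to $U_\iota$, by projection. If a constant of $U_\iota$ occurs in a component $\Theta$, it is shared with another copy, so it lies in $R_S$. Let $S_\Theta\subseteq S$ be the union of the grades of these constants. Projection maps $\Theta$ to $U$, fixing $R_{S_\Theta}$.

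Let $y$ be an entry of $Y$ supported by $R_{S'}$, where $S'\subsetneq S$. Put $f=\iota|S'$. Then $y\in H_{M^\circ}(R_f)$. Consider $x\in\mathrm{cst}(y)$.

- *If $x$ is in $U_\iota$, then $x\in R_{S'}$.* Otherwise its home meets $\iota\setminus f$, giving a forbidden walk of length 0.
- *If $x$ is outside $U_\iota$, in a component $\Theta$, then $S_\Theta\subseteq S'$.* Otherwise a path of at most $L$ facts leads from $x$, through constants outside $U_\iota$, to a constant of $U_\iota$ whose grade is not contained in $S'$. From the home of each outside constant, choose a vertex outside $\iota$. From the last home, choose a vertex of $\iota\setminus f$. Each fact lies in one copy of $U$, so these vertices form a forbidden walk.

*The step.* For each $T\in\mathcal S$, let $D_T$ contain a copy of $U$ over $R_T$. Also let it contain one fresh copy, up to isomorphism over $R_T$, of every set of at most $L$ facts that maps to $U$ fixing $R_T$. Mark all fresh constants of these small sets.

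Let $\varphi:\Delta\to U'$ fix $U$ and send each component $\Theta$ onto its marked copy in $D_{S_\Theta}$. By (A3), $X\le\varphi Y$. Hence $X\equiv\varphi Y$, and $\varphi Y$ is supported by $R_S$.

Let $\psi$ send $U$ onto its copy in $D_S$ and fix the marked small sets in $D_T$ for $T\subseteq S$. This is a morphism on their union with $U$, and it fixes $R_S$. Put $Y_S=\psi\varphi Y$, and also mark its constants in that copy of $U$. Each set of marks is small.

Property (1) follows from (A6) and stability. The tuples $Y_S$, $X$ and $Y$ satisfy the same facts, and those on $Y$ lie in $C^k(\Delta)$. This gives (2). Property (3) holds for $S'=S$ by the marking, and for $S'\subsetneq S$ by the two cases above. ∎

### Proof of Lemma 11

Start with $R^0_S=S$. For $i=0,\dots,n$, obtain $R^{i+1/2}$ from $R^i$ by Lemma 10. Then obtain $R^{i+1}$ by Lemma 8 with $d=k$. Let $(U,R)$ be the last frame, let $M$ be a core of $U$, and put $H^i_S=H_M(R^i_S)$.

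By induction on $j=|S|$, we define $\mu_S$ on $H^{n-j}_S$ so that:

- (a) it fixes constants and maps the facts of $M$ on its domain into $C^{(j+1)k}(U)$;
- (b) it agrees with $\mu_{S'}$ on $H^{n-j}_{S'}$ for $S'\subseteq S$;
- (c) its values have their constants in $R_S$.

Restricting to $H^0_S$ then proves the lemma.

Put $i=n-j$. Let $Y=Y_S$ and $\mathrm{ev}$ come from stage $i$, and enumerate $X=H^i_S$ so that $X\equiv Y$. Since $X\le\mathrm{ev}(Y)$, (A4) gives an automorphism $\alpha$ of $M$ such that $h=\alpha\circ\mathrm{ev}$ sends $Y$ to $X$. Hulls are invariant under $\alpha$. Therefore
$$h(t)\in H^{i+1}_{S'}\quad\text{if $t$ has depth at most $k$ and constants in }R^{i+1/2}_{S'}.\tag{$*$}$$

Let $W$ consist of the firings of $\mathrm{anc}(Y)$ whose grade is a proper subset of $S$. This set is closed. For a null $u$ of $W$ with grade $S'$, put
$$g(u)=\mu_{S'}(h(u)).$$
This is defined by $(*)$, since $i+1\le n-|S'|$.

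Consider a firing in $W$ of grade $S'$. A term $t$ in its facts has some grade $S''\subseteq S'$. By $(*)$ and (b),
$$g(t)=\mu_{S''}(h(t))=\mu_{S'}(h(t)).$$
So, by (a), $g$ maps those facts into $C^{jk}(U)$. Replay (A2) extends $g$ to an endomorphism sending $C^k(U)$ into $C^{(j+1)k}(U)$. Define $\mu_S(X)=g(Y)$, entry by entry.

Every fact on $X$ also holds on $Y$, and there it lies in $C^k(U)$ by Lemma 10(2). This proves (a). The constants of $g(Y)$ come from $Y$ or from values of earlier maps $\mu_{S'}$, which proves (c).

For (b), let $x\in H^i_{S'}$ with $S'\subsetneq S$, and let $y$ be the corresponding entry of $Y$. By Lemma 10(3), $y$ has some grade $S''\subseteq S'$. It is either a constant or a null of $W$. Also $h(y)=x\in H^{i+1}_{S''}$ by $(*)$. Hence
$$\mu_S(x)=g(y)=\mu_{S''}(x)=\mu_{S'}(x).\qquad∎$$

### Proof of Lemma 12

We use induction on the number of steps, for all small $s$. With no steps, take $N\ge s$ and let $\theta$ be the identity. Then $\Delta$ is a piece over $S$, up to renaming.

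Consider a step from $(U,R)$ to $(U',R')$. For each $T$, choose a small $D'_T\subseteq D_T$ that mentions all of $F_T$, and into which every set of at most $s$ facts of $D_T$ maps, fixing $R_T\cup F_T$. One representative of each isomorphism type over $R_T\cup F_T$ suffices.

Apply the induction hypothesis with a bound exceeding $s$ and all $|D'_T|$. Since $D'_T$ maps to $U$ fixing $R_T$, there is a morphism $\theta_T:D'_T\to B^N_T$ that agrees with $\theta$ on $R_T$. Extend $\theta$ to $F_T$ by $\theta_T$.

Now take $S$ and $\Delta\subseteq U'$. First fold each $D_T$ with $T\not\subseteq S$ into $U$; this fixes $R'_S$. Split the image of $\Delta$ into a part in $U$ and parts in $D_T$ for $T\subseteq S$. Map the first part by the induction hypothesis, and each other part through $D'_T$ and $\theta_T$. Different parts share only constants of $R_S$, on which all these maps agree with $\theta$. Their union is the required morphism into $B^N_S$. ∎

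### Proof of Theorem 2

Put $K=\kappa(k)$ and $m=aw^{K+1}$, and let $B$ be any base instance. Apply Lemma 8, with $d=K+1$, to the initial frame over all subsets of size at most $m$. Call the resulting small frame $(B_1,Q)$.

Let $\mathcal E$ consist of the sets of size at most $n$ that are contained in some $Q_S$. Apply Lemma 11 to $(B_1,\mathcal E)$, obtaining $(U,R)$, $M$ and maps $\mu_E$. Put
$$\widetilde R_S=\bigcup\{R_E: E\in\mathcal E,\ E\subseteq Q_S\}.$$
Then $(U,\widetilde R)$ is a small frame over $B$ that continues $(B_1,Q)$. To see this, assign each added instance $D_E$ to the least $S$ with $E\subseteq Q_S$. Only a small number of sets $E$ is assigned to any one $S$.

Since $U$ extends $B_1$, Lemma 8 gives $\mathrm{ev}:C(U)\to M$. For each term $t$ of $C^{K+1}(B)$, choose $E_t\subseteq Q_{\mathrm{cst}(t)}$ with $|E_t|\le c$ and $\mathrm{ev}(t)\in H_M(E_t)$. Define
$$e_0(t)=\mu_{E_t}(\mathrm{ev}(t)).$$
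This map fixes constants.

Consider a fact of $C^{K+1}(B)$ with constants in $S$, where $|S|\le m$. Let $E$ be the union of the sets $E_t$ over its arguments. Then $E\subseteq Q_S$ and $|E|\le ac=n$. By Lemma 11(2), $e_0$ agrees with $\mu_E\circ\mathrm{ev}$ on these arguments. So $e_0$ sends the fact to a fact of $C^K(U)$ with constants in $\widetilde R_S$. By (A1), that fact lies in $C^K(\Delta)$ for some $\Delta\subseteq U$ with at most $b^K$ facts.

Apply Lemma 12 to $(U,\widetilde R)$ with $s=b^K$, enlarging $N$ to at least $b^{K+1}$. Then $e=\theta\circ e_0$ sends the fact into $C^K(B^N_S)$. Hence $e$ is an $N$-local $K$-fold of $B$. The number $N$ is small, and local folds remain local when $N$ grows. One value of $N$ therefore serves every $B$. ∎
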